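\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\title{Queue-Size Scaling for Input-Queued Switches\\ with Limited and Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest expected total queue size in an $n\times n$ input-queued switch whose scheduler learns about arrivals only through messages that carry $r$ nats per packet on average, and that reach it after a lag of $D$ slots. Shared randomness is allowed. For independent Bernoulli arrivals with comparable rates and a common port load $\rho$, we give a formula that is exact up to a factor $1+o(1)$ as $n\to\infty$, provided that $(1-\rho)^2\ll r=O(1)$, that $D\ll n/(1-\rho)^2$, and that the formula dominates the full-information optimum at load $(1+\rho)/2$. For example, with uniform rates, $\rho=1-1/n$, and $R$ nats per slot, the optimum is asymptotic to
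\[
\kappa\, n^{2.5}/\sqrt{R}+n^{1.5}\sqrt{D\log(n^3/D)}
\]
whenever $1/n\ll R\le n$, $D\ll n^3$, and this expression is at least $n^{2+\gamma}$ for a fixed $\gamma>0$. The constant $\kappa=1.946\ldots$ is determined by the first zero of the Airy function. In particular, the exponent $2.5$ obtained by Shah, Tsitsiklis and Zhong cannot be improved by any policy that uses as little feedback as theirs. For uniform rates and $\rho\to1$, we also show that round-robin is asymptotically optimal if $r\ll(1-\rho)^2$ or $D\gg n/(1-\rho)^2$.
\end{abstract}

\section{Introduction}

An input-queued switch keeps one queue for each pair of input and output ports, and serves a matching of these queues in every time slot. It is a standard test case for the performance analysis of stochastic processing networks, because it has many queues and they interact only through a simple combinatorial constraint.

Most of the work on its queue sizes concerns a scheduler that sees everything. With $n$ ports and load $\rho=1-\eps$, the expected total queue size is $\Omega(n/\eps)$, and this order was conjectured in \cite{STZ11} to be attainable. It is attained in sufficiently heavy traffic \cite{SWZ14,MS16}, and a batching policy achieves $O(n\log n/\eps^2)$ \cite{NMC07}. For uniform rates and $\eps=1/n$, Shah, Tsitsiklis and Zhong \cite{STZ16} obtained $O(n^{2.5}\log n)$. The exponent was lowered to $7/3$ in \cite{XZ20}, and Ameen and Wang \cite{AW26} recently brought it arbitrarily close to $2$.

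This paper starts from a feature of the policy in \cite{STZ16} that is separate from its exponent: it hardly ever looks at the queues. It follows a fixed round-robin sequence, and adapts once in about $n^2\log n$ slots. This takes only $O(1)$ nats of feedback per slot, although about $n$ packets arrive per slot. Its authors suggested that no policy of this kind can beat the exponent $2.5$, and that smaller queues require earlier adaptation. Behind their remark is a general question. \emph{How much does a scheduler need to know, and how soon, to keep the queues at a given size?} Round-robin alone needs no information and gives about $n^2/(2\eps)$, a factor of $n$ above the conjectured optimum. We know of no earlier lower bound that explains what information can buy within this gap.

Our main contribution is an answer with the exact leading constant. We allow any feedback scheme that uses $r$ nats per packet and has a lag of $D$ slots. Suppose that the arrival rates are comparable, that all ports are equally loaded, that $\eps^2\ll r=O(1)$, and that $D\ll n/\eps^2$. We show that the optimal queue size is asymptotic to the sum of a price for the rate and a price for the lag, whenever this sum dominates the full-information optimum at load $1-\eps/2$. Both prices come from one-dimensional optimization problems. For uniform rates and small $r$, the first is $\kappa n^2/\sqrt r$, with $\kappa=1.946\ldots$. Thus, at $\rho=1-1/n$, one bit per slot for the entire switch buys a total queue size of about $2.34\,n^{2.5}$, and no scheme does better. We also treat the remaining ranges of $r$ and $D$ for uniform rates; see Table~\ref{tab}.

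\begin{table}[ht]
\centering
\caption{Optimal expected total queue size for uniform rates, as $n\to\infty$ and $\eps\to0$. Entries marked $\dagger$ hold up to an additive term of the order of the full-information optimum at load $1-\eps/2$. The functions $\Phi$ and $S$ are defined in Section~\ref{sec:main}.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Regime & Scaling & References\\ \hline
full information & $O\big(n\log(n/\eps)/\eps^{1+\gamma}\big)$, any $\gamma>0$ & \cite{AW26}\\ \hline
$r\to\infty$, $D=0$ & $n^2\e^{-(1+o(1))r}$ \ $\dagger$ & Theorem \ref{thm:ends}\\ \hline
$\eps^2\ll r=O(1)$, $D\ll n/\eps^2$ & $(1+o(1))\,n^2\big(\Phi(r)+S(\rho D/n)\big)$ \ $\dagger$ & Theorem \ref{thm:main}\\ \hline
$\eps^2\ll r\ll1$, $D=0$ & $(1+o(1))\,\kappa n^2/\sqrt r$ \ $\dagger$ & Corollary \ref{cor:main}\\ \hline
$r=O(\eps^2)$ or $D=\Omega(n/\eps^2)$ & $\Theta(n^2/\eps)$ & Theorem \ref{thm:ends}\\ \hline
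$r\ll\eps^2$ or $D\gg n/\eps^2$ & $(1+o(1))\,n^2/(2\eps)$ & Theorem \ref{thm:ends}\\ \hline
\end{tabular}
\end{table}

Our policy separates communication from scheduling. Each input port passes a record of its arrivals through randomized counters. The output of a counter reveals little about its input, so it is cheap to transmit. Yet this output is \emph{exactly} a Bernoulli process, so the scheduler can feed it to any full-information policy. A thin stream of dummy packets maintains a safety stock in each queue, which absorbs the lag.

The lower bound follows the scheduler's uncertainty about the queues. Arrivals create entropy, and they create it faster when the queues are confined near zero. Messages must remove it. The difficulty is that wasted service also removes entropy, and it can remove much more than the feedback does. We deal with this by blurring the queues with one-sided geometric noise, after which each wasted service has only a small effect.

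A few remarks on earlier ideas are in order. Gallager \cite{G76} asked how much information is needed to convey arrival times within a given mean delay, and \cite{GTZ18} studies tradeoffs between delay and messaging in load balancing. The counter that we use is a reversible queue in the spirit of Burke \cite{B56}. Li, Khisti and Mahajan \cite{LKM18} used the same randomized rule to minimize the information leaked by a finite battery, and proved a single-letter formula for that problem, which has no waste, lag or scheduling constraint. We transmit the counter's output by exact channel simulation \cite{HJMR10,LE18}. Emulating a virtual system is a familiar device, used in \cite{SWZ14} and, for delayed observations, in \cite{LM22}. Entropy balances are standard in control under communication constraints \cite{NE04,KH19}, and our blurring step is related to the continuity bounds for entropy in \cite{PW16}.

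\subsection{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:prelim} collects known tools and studies the two single-queue functions. The policy is described in Section~\ref{sec:policy} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:rest} treats the extreme regimes, and Section~\ref{sec:disc} discusses what remains open.

\section{Input-queued switch model}\label{sec:model}

The $n^2$ queues are indexed by pairs $e=(i,j)$ of an input and an output. At the end of slot $\tau\in\{1,2,\ldots\}$, queue $e$ receives $a_e(\tau)$ packets, where the $a_e(\tau)$ are independent Bernoulli variables with means $\lambda_e$. Every row and column of the matrix $\lambda$ sums to $\rho=1-\eps\in(0,1)$. The rates are \emph{uniform} if $\lambda_e=\rho/n$ for all $e$. We write $|x|$ for the sum of the entries of a nonnegative matrix $x$, and we use natural logarithms.

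A schedule is a $0$--$1$ matrix with at most one $1$ in each row and column. Let $Q(\tau)$ be the queue matrix at the beginning of slot $\tau$, with $Q(1)=0$. Let $\sigma(\tau)$ be the schedule used in that slot, and $P(\tau)$ the queue matrix just after service. Then
\begin{equation}\label{eq:dyn}
P(\tau)=\big(Q(\tau)-\sigma(\tau)\big)^+=Q(\tau)-\sigma(\tau)+w(\tau),\qquad Q(\tau+1)=P(\tau)+a(\tau),
\end{equation}
where $w(\tau)\geq 0$ is the \emph{wasted} service. The cost of a policy is
\[
\bar Q=\limsup_{T\to\infty}\frac1T\sum_{\tau=1}^T\E|Q(\tau)|.
\]

We now specify what the scheduler knows. All parties know $\lambda$ and share a random seed $\Xi$, independent of the arrivals. At the end of slot $\tau$ a message $M(\tau)$ is sent, which may be any function of $\Xi$ and $a(1),\ldots,a(\tau)$. A policy has \emph{lag} $D\in\Z_+$ if each $\sigma(\tau)$ is a function of $\Xi$ and of the messages $M(t)$ with $t\le\tau-1-D$. It has \emph{rate} at most $r$ nats per packet if
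\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\frac1T H\big(M(1),\ldots,M(T)\mid\Xi\big)\le n\rho\, r .
\end{equation}
Everything that the scheduler observes, including acknowledgements and the timing of reports, is part of the messages. Let $Q^*(r,D)$ be the infimum of $\bar Q$ over such policies. Let $Q^\circ(\lambda)$ be the infimum with full information, that is, with $D=0$ and no rate constraint.

Our lower bounds allow a single encoder that sees the whole switch. Our policy needs less. Each input encodes only its own arrivals and sends prefix-free binary codewords at fixed times, and their expected total length meets the budget in \eqref{eq:rate}.

\section{Main Results}\label{sec:main}

We first define the price of a limited rate. For a random variable $X$ on $\Z_+$ with mass function $p$, let
\[
J(X)=\sum_{x\ge0}p(x)\log\frac{p(x)}{p(x+1)},\qquad
\Phi(r)=\inf\{\E X:\ J(X)\le r\},\quad r>0.
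\]
Dividing the budget optimally among the queues gives
\[
G(r)=\inf\Big\{\sum_e\Phi(r_e):\ r_e>0,\ \sum_e\lambda_er_e\le n\rho\,r\Big\}.
\]
The function $\Phi$ is convex, so $G(r)=n^2\Phi(r)$ for uniform rates. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\Ai$, and put
\[
\kappa=(2\alpha/3)^{3/2}=1.946\ldots
\]
Next, the price of the lag at a queue that receives $m$ packets on average during the lag is
\[
S(m)=\inf_{\theta>0}\frac{\ell(m)+m\Gamma(\theta)}{\theta},\qquad
\Gamma(\theta)=\e^{-\theta}-1+\theta,\qquad \ell(m)=\log\frac1{\eps\sqrt{1+m}}.
\]
We use it only when $\ell(m)>0$. In the asymptotic statements, $n\to\infty$, and $\lambda$, $\eps$, $r$, $D$ may depend on $n$.

\begin{theorem}\label{thm:main}
Fix $K\geq 1$. Suppose that $1/(Kn)\le\lambda_e\le K/n$ for all $e$, that $0<r\le K$, and that $\eps^2/r\to0$ and $\eps^2D/n\to0$. Let
\[
F=G(r)+\sum_eS(\lambda_eD),\qquad \lambda'=\frac{1-\eps/2}{1-\eps}\,\lambda .
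\]
Then
\[
(1-o(1))\,F\ \le\ Q^*(r,D)\ \le\ (1+o(1))\,\big(F+Q^\circ(\lambda')\big).
\]
In particular, $Q^*(r,D)\sim F$ whenever $Q^\circ(\lambda')=o(F)$.
\end{theorem}

The last condition can be checked with known bounds. We always have $F=\Omega(n^2)$. Hence the batching bound $O(n\log n/\eps^2)$ \cite{NMC07,STZ11} suffices when $\eps\ge n^{-1/3}$. For uniform rates, the bound of \cite{AW26} covers much heavier traffic, as in part (c) below.

\begin{corollary}\label{cor:main}
Consider the setting of Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] If $r\to0$, then $G(r)\sim\kappa\big(\sum_e\lambda_e^{1/3}\big)^{3/2}\big/\sqrt{nr}$.
\item[(b)] If $D\gg n\log(1/\eps)$, then $\sum_eS(\lambda_eD)\sim\sqrt{D\log\big(n/(\eps^2D)\big)}\,\sum_e\lambda_e^{1/2}$.
\item[(c)] Let the rates be uniform, let $\rho=1-1/n$, and let $R=n\rho r$ be the feedback per slot. If $1/n\ll R\le n$ and $D\ll n^3$, then
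\[
Q^*(r,D)\sim\frac{\kappa\,n^{2.5}}{\sqrt R}+n^{1.5}\sqrt{D\log(n^3/D)},
\]
provided that the right-hand side is at least $n^{2+\gamma}$ for a fixed $\gamma>0$. The second term is read as zero when $D=0$.
\end{enumerate}
\end{corollary}

The next bound has a weaker constant, but it needs no limit and no comparability of the rates.

\begin{theorem}\label{thm:explicit}
For every switch as in Section \ref{sec:model}, and all $r\ge0$ and $D\ge0$,
\[
Q^*(r,D)\ \ge\ \frac{\big(\sum_e(1-\lambda_e)\sqrt{\lambda_e}\,\big)^2}{2n\,(\eps+2\sqrt r)}-n^2 .
\]
For uniform rates, the right-hand side is $n^2\big[\rho(1-\rho/n)^2/(2\eps+4\sqrt r)-1\big]$.
\end{theorem}

\begin{corollary}\label{cor:barrier}
Let the rates be uniform and $\rho=1-1/n$. Suppose that the schedules depend on the arrivals only through one report per queue every $b$ slots, where each report takes at most $b+1$ values and $b=\Omega(n^2)$. Then $\bar Q=\Omega\big(n^{2.5}/\sqrt{\log n}\big)$.
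\end{corollary}

Indeed, such a policy has $n\rho r\le n^2\log(b+1)/b=O(\log n)$, and Theorem \ref{thm:explicit} applies. This is a precise form of the barrier suggested in \cite{STZ16}. There, the report is the number of packets of a batch that are still waiting when the batch ends. (That policy sometimes declines to serve a waiting packet, which can only increase the queues.) By the central limit theorem, $b=\Omega(n^2)$ is forced if a batch must fit into $b$ slots with probability tending to one.

Our last theorem covers the two ends of the range.

\begin{theorem}\label{thm:ends}
Let the rates be uniform.
\begin{enumerate}
\item[(a)] Suppose that $\eps\to0$. If $r=O(\eps^2)$ or $D=\Omega(n/\eps^2)$, then $Q^*(r,D)=\Theta(n^2/\eps)$. If $r\ll\eps^2$ or $D\gg n/\eps^2$, then $Q^*(r,D)\sim n^2/(2\eps)$, and round-robin attains this value.
\item[(b)] Suppose that $\rho\ge1/2$ and $r\to\infty$. Then
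\[
n^2\e^{-(1+o(1))r}-n\ \le\ Q^*(r,0)\ \le\ n^2\e^{-(1-o(1))r}+n+Q^\circ(\lambda).
\]
\end{enumerate}
\end{theorem}

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ denotes a constant that depends at most on $K$ and may change from line to line. We write $y^-=\max\{-y,0\}$.

\paragraph{Two queueing bounds.}
If a random walk starts at zero and its steps have mean $-\mu<0$ and variance $v$, then its expected maximum is at most $v/(2\mu)$ (Kingman's bound \cite{K62}). Also, in the setting of Theorem \ref{thm:main},
\begin{equation}\label{eq:full}
Q^\circ(\lambda')=\Omega(n/\eps).
\end{equation}
This is the standard comparison of each input port with a single-server queue \cite{STZ11,MS16}.

\paragraph{Channel simulation.}
The following is the strong functional representation lemma of Li and El Gamal \cite[Theorem 1 and Section III]{LE18}, converted to nats.

\begin{theorem}\label{thm:sfrl}
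Let $(\bX,\bY)$ be discrete, with $I=I(\bX;\bY)<\infty$. This pair can be realized so that $\bY$ is a function of $\bX$ and of a variable $W$ independent of $\bX$, and so that, given $W$, there is a prefix-free binary code for $\bY$ whose expected length, multiplied by $\log2$, is at most $I+\log(1+I)+4$.
\end{theorem}

\paragraph{Information created by an arrival.}
Let $\KL(X\|Y)$ be the relative entropy between the laws of $X$ and $Y$, so that $J(X)=\KL(X+1\|X)$. For an integer-valued $Y$ and an independent Bernoulli variable $a$ with mean $\mu$, define
\[
I_\mu(Y)=I(a;Y+a)=\mu\,\KL(Y+1\|Y+a)+(1-\mu)\,\KL(Y\|Y+a).
\]
This quantity is convex in the law of $Y$, and it does not change when a constant is added to $Y$. Moreover,
\begin{equation}\label{eq:IJ}
\mu\,\KL(Y+1\|Y+a)\ \le\ I_\mu(Y)\ \le\ \mu\,\KL(Y+1\|Y).
\end{equation}
The second inequality holds because replacing the reference law of $Y+a$ by that of $Y$ can only increase the average relative entropy.

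\paragraph{The price of a limited rate.}
Part (b) of the next lemma says that $\Phi$ remains a lower bound if the variable is allowed to be slightly negative.

\begin{lemma}\label{l:phi}
\begin{enumerate}
\item[(a)] $\Phi$ is convex and nonincreasing, and $\e^{-r}\le\Phi(r)\le1/(\e^r-1)$.
\item[(b)] Consider a sequence of triples $(\mu,r,Y)$ in which $\mu\to0$, $r>0$ is bounded, and $Y$ is integer-valued. If $I_\mu(Y)\le\mu r$ and $\sqrt r\,\E Y^-\to0$, then $\E Y^+\ge(1-o(1))\Phi(r)$.
\item[(c)] $\Phi(r)\sim\kappa/\sqrt r$ as $r\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity follows from that of relative entropy. Data processing gives $J(X)\ge-\log\PR(X\ge1)\ge-\log\E X$. A geometric variable with mean $q$ has $J=\log(1+1/q)$. This proves (a).

\emph{The upper bound in (c).} We use the ground state of a linear potential on the half-line. Let $\psi(y)$ be the positive multiple of $\Ai(y-\alpha)$ with $\int_0^\infty\psi^2=1$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=(y-\alpha)\psi$. Multiply this equation by $\psi$, and separately by $y\psi'$, and integrate by parts. We get
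\[
\int\psi'^2=\alpha-\int y\psi^2,\qquad \int\psi'^2=2\int y\psi^2-\alpha .
\]
Hence $\int y\psi^2=2\alpha/3$ and $\int\psi'^2=\alpha/3$.

For $s\ge1$, let $X$ have mass function $p(x)=u_x^2/N_s$, where $u_x=\psi((x+1)/s)$. As $s\to\infty$, we have $N_s\sim s$, $\E X\sim(2\alpha/3)s$, and $p(0)=O(s^{-3})$. Taylor's theorem gives $t\log(t/t')-t+t'\le(t-t')^2/(2\min\{t,t'\})$. Since $\sum_x(p(x)-p(x+1))=p(0)$, it follows that
\[
J(X)\le p(0)+\frac1{2N_s}\sum_{x\ge0}(u_{x+1}-u_x)^2\Big(1+\max\Big\{\frac{u_x}{u_{x+1}},\frac{u_{x+1}}{u_x}\Big\}\Big)^2 .
\]
The standard Airy asymptotics give $|\psi'(y)|\le C\e^{-y}$ and $|\psi'(y)/\psi(y)|\le C(1/y+\sqrt y)$. So the maximum above is at most $\exp\{C\sqrt{y+1}\}$, where $y=(x+1)/s$. By dominated convergence, $\limsup s^2J(X)\le2\int\psi'^2=2\alpha/3$. Taking $s^2$ slightly larger than $2\alpha/(3r)$ proves that $\Phi(r)\le(1+o(1))\kappa/\sqrt r$.

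\emph{Part (b) when $r\to0$.} Put $s=\sqrt{2\alpha/(3r)}$. Consider a subsequence along which $\E Y^+/s$ has a finite limit $y_0$. Since $\E Y^-/s\to0$, we may assume that $Y/s$ converges in law to some $Y_\infty\ge0$, with $\E Y_\infty\le y_0$. For bounded $f$, Eq.~\eqref{eq:IJ} and the variational formula for relative entropy give
\[
r\ \ge\ \E f(Y+1)-\E\big[\e^{f(Y+a)}-1\big].
\]
Take $f(y)=\phi(y/s)/s$, where $\phi$ is smooth with compact support. Then
\begin{align*}
\E f(Y+1)-\E f(Y+a)&=(1-\mu)\,s^{-2}\big(\E\phi'(Y/s)+o(1)\big),\\
\E\big[\e^{f(Y+a)}-1-f(Y+a)\big]&=s^{-2}\big(\E\phi(Y/s)^2/2+o(1)\big).
\end{align*}
Therefore
\begin{equation}\label{eq:test}
2\alpha/3\ \ge\ \E\big[\phi'(Y_\infty)-\phi(Y_\infty)^2/2\big].
\end{equation}
Fix $\beta\in(0,\alpha)$ and let $\phi_0(y)=-2\Ai'(y-\beta)/\Ai(y-\beta)$. This function is smooth near $[0,\infty)$, grows like $\sqrt y$, and satisfies $\phi_0'-\phi_0^2/2=2(\beta-y)$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Choose $\phi(y)=\chi(y/t)\phi_0(y)$ for $y\ge0$. Since $\chi^2\le\chi$,
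\[
\phi'(y)-\phi(y)^2/2\ \ge\ 2\chi(y/t)(\beta-y)-O(t^{-1/2}),\qquad y\ge0 .
\]
Letting $t\to\infty$ and then $\beta\uparrow\alpha$ in \eqref{eq:test}, we find $y_0\ge2\alpha/3$. Thus $\E Y^+\ge(1-o(1))\kappa/\sqrt r$. By \eqref{eq:IJ}, this applies in particular to any $X\ge0$ with $J(X)\le r$. So (c) holds, and so does (b) in this case.

\emph{Part (b) when $r\to r_0>0$.} Along a subsequence on which $\E Y^+$ has a finite limit $y_0$, we may assume that $Y$ converges in law to some $X$ on $\Z_+$, with $\E X\le y_0$. Then $Y+a$ also converges to $X$. By \eqref{eq:IJ} and the lower semicontinuity of relative entropy, $J(X)\le r_0$. Hence $y_0\ge\Phi(r_0)$, and $\Phi$ is continuous. The general case follows by passing to subsequences.
\end{proof}

It follows that $\sqrt r\,\Phi(r)$ lies between two positive constants on every bounded interval. In the setting of Theorem \ref{thm:main}, Jensen's inequality gives $n^2\Phi(Kr)\le G(r)\le n^2\Phi(r)$. Also, $G$ is convex and nonincreasing, so its slope on $[r/2,2r]$ is at most $4G(r/4)/r$ in absolute value. Consequently,
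\begin{equation}\label{eq:G}
G(r)=\Theta(n^2/\sqrt r),\qquad |G(tr)-G(r)|\le C|t-1|\,G(r)\quad\text{for }1/2\le t\le2 .
\end{equation}

\paragraph{The price of the lag.}
Let $\Lambda(u)=u+(1-u)\log(1-u)=\sum_{k\ge2}u^k/(k(k-1))$ on $[0,1]$. This function is convex and increasing, with $\Lambda(1)=1$ and $u^2/2\le\Lambda(u)\le u^2$.

\begin{lemma}\label{l:S}
Write $\ell=\ell(m)$ and $S=S(m)$.
\begin{enumerate}
\item[(a)] If $m\le\ell$, then $S=m$. If $m>\ell$, then $S=mu$, where $m\Lambda(u)=\ell$, and the infimum is attained at $\theta=-\log(1-u)$. Hence
\[
\min\{m,\sqrt{m\ell}\}\le S\le\min\{m,\sqrt{2m\ell}\},
\]
and $S\sim\sqrt{2m\ell}$ if $m/\ell\to\infty$.
\item[(b)] $S(m_1+m_2)\le S(m_1)+S(m_2)$.
\item[(c)] Let $B$ be binomial with parameters $D$ and $\mu$, and let $m=\mu D$. Fix $\eta\in(0,1)$ and put $k=\lfloor m-(1-\eta)S\rfloor$. If $\mu\to0$ and $\ell\to\infty$, then $\eps m/\PR(B\le k)=o(1+S)$.
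\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $(\ell+m\Gamma(\theta))/\theta$ has the sign of $m\Lambda(1-\e^{-\theta})-\ell$, and the quotient tends to $m$ as $\theta\to\infty$. This gives (a). For fixed $\ell$, the infimum is concave in $m$ and vanishes at $m=0$, so it is subadditive. It increases with $\ell$, and $\ell(m)$ decreases with $m$. This gives (b).

For (c), note that $\eps m\le\e^{-\ell}\sqrt m\le\e^{-\ell}(1+S)$ once $\ell\geq 1$. It thus suffices to show that $\e^\ell\,\PR(B\le k)\to\infty$. If $m\le\ell/2$, this follows from $\PR(B=0)=\e^{-(1+o(1))m}$.

Suppose that $m>\ell/2$, so that $S/\sqrt m\to\infty$. Put $v=(1-\eta/2)S/m$, and let $B'$ be binomial with parameters $D$ and $(1-v)\mu$. By Chebyshev's inequality, $\PR(B'\le k)\to1$. Using $\log(1+x)\le x$, and then the convexity of $\Lambda$ and $m\Lambda(S/m)\le\ell$, we have
\[
\KL(B'\|B)\le m\Lambda(v)+\frac{m\mu v^2}{1-\mu}\le(1+o(1))(1-\eta/2)\,\ell .
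\]
Data processing gives $-\PR(B'\le k)\log\PR(B\le k)\le\KL(B'\|B)+\log2$. Hence $-\log\PR(B\le k)\le(1-\eta/2+o(1))\ell$, as required.
\end{proof}

\section{Policy Description}\label{sec:policy}

The policy has four parameters: a rate matrix $\lambda'\ge\lambda$ with entries below one; for each queue, the law $p_e$ of a variable $X_e$ on $\Z_+$ with finite $\E X_e$ and $J(X_e)$; a block length $b\ge1$; and a full-information policy $\pi$ for the rates $\lambda'$. Put $d=D+b$. The policy consists of four steps. The first three manipulate counters only, and never hold back a real packet.

\begin{enumerate}
\item \emph{Padding.} In a slot with $a_e(t)=0$, a dummy packet is created with probability $(\lambda'_e-\lambda_e)/(1-\lambda_e)$. Let $\xi_e(t)$ be its indicator. We call $a'_e(t)=a_e(t)+\xi_e(t)$ the number of \emph{tokens} in slot $t$. The tokens form independent Bernoulli processes with rates $\lambda'_e$.

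\item \emph{Gating.} Each queue has a counter $X_e(t)$, whose initial value has law $p_e$. Given that $X_e(t)+a'_e(t)=y$, the counter releases a token with probability
\begin{equation}\label{eq:gate}
\frac{\lambda'_e\,p_e(y-1)}{\lambda'_e\,p_e(y-1)+(1-\lambda'_e)\,p_e(y)},
\end{equation}
where $p_e(-1)=0$. With $g_e(t)$ the indicator of a release, $X_e(t+1)=X_e(t)+a'_e(t)-g_e(t)$.

\item \emph{Reporting.} Time is divided into blocks of $b$ slots. For one input and one block, let $\bX$ consist of the $n$ counters at the start of the block and the tokens created during it. Let $\bY$ consist of the releases during the block. The input does not toss the coins in \eqref{eq:gate} privately. At the end of the block, it generates $\bY$ from $\bX$ as in Theorem \ref{thm:sfrl}, using a fresh part $W$ of the seed, and it sends the codeword for $\bY$.

\item \emph{Emulation.} The scheduler runs $\pi$, with fresh randomness, on an initially empty virtual switch whose arrivals in slot $\tau$ are $g(\tau-d)$. It applies the resulting schedules to the real switch.
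\end{enumerate}

To start the system, Steps 1 and 2 are run during the slots $1-d,\ldots,0$ on fictitious arrivals with rates $\lambda$. These arrivals and the coins for them are drawn from the seed, so the scheduler knows the corresponding releases.

The policy has lag $D$. Indeed, $\sigma(\tau)$ depends only on releases in slots $t\le\tau-1-d$, and each of these is reported by slot $t+b-1\le\tau-1-D$. Furthermore, each $W$ is independent of the arrivals and of all other randomness. Step 3 therefore leaves the joint law of the arrivals, tokens and releases exactly as it would be with private coins.

\section{Policy Analysis}\label{sec:analysis}

The analysis has three parts.
\begin{enumerate}
\item[(a)] The releases are Bernoulli, and reporting them costs about $J(X_e)$ nats per token; see Lemma \ref{l:gate}.
\item[(b)] Each real queue is bounded by the sum of a counter, a virtual queue, and a safety stock; see Lemma \ref{l:decomp}.
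\item[(c)] The expected safety stock is at most about $S(\lambda_ed)$; see Lemma \ref{l:stock}.
\end{enumerate}

\subsection{The releases and their cost}

\begin{lemma}\label{l:gate}
Each $X_e(t)$ has law $p_e$, and the releases form independent Bernoulli processes with rates $\lambda'_e$. With $\bar J=\frac1n\sum_e\lambda'_eJ(X_e)$, the feedback per slot is at most
\begin{equation}\label{eq:cost}
n\Big(\bar J+\frac{\log(1+b\bar J)+4}{b}\Big)\quad\text{nats}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $X_e(t)$ has law $p_e$ and is independent of the earlier releases. Then \eqref{eq:gate} is the conditional probability that $a'_e(t)=1$, given the sum $X_e(t)+a'_e(t)$. So the rule resamples the way in which this sum is split, and $(X_e(t+1),g_e(t))$ has the same law as $(X_e(t),a'_e(t))$. This is a product law, and the pair is independent of the earlier releases. The first claim follows by induction, since different counters are independent.

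Now fix an input and a block. The releases are independent, so $H(\bY)=\sum_{e,t}H(g_e(t))$, where the sum is over the queues of this input and the slots of this block. Given $\bX$ and the earlier releases, the law of $g_e(t)$ is given by \eqref{eq:gate}. The chain rule yields $H(\bY\mid\bX)=\sum_{e,t}H\big(g_e(t)\mid X_e(t)+a'_e(t)\big)$. Moreover, $(g_e(t),X_e(t)+a'_e(t))$ has the same law as $(a'_e(t),X_e(t)+a'_e(t))$. Hence, by \eqref{eq:IJ},
\[
I(\bX;\bY)=b\sum_eI_{\lambda'_e}(X_e)\le b\sum_e\lambda'_eJ(X_e).
\]
Apply Theorem \ref{thm:sfrl}, sum over the inputs, and use the concavity of the logarithm.
\end{proof}

\subsection{Comparison with the virtual switch}

Let $\hat Q$ and $\hat P$ be the virtual queues before and after service. By Lemma \ref{l:gate}, they evolve as in a switch with rates $\lambda'$ under $\pi$. Define the \emph{safety stock} by $V(1)=0$ and
\[
V(\tau+1)=\big(V(\tau)+a(\tau)-a'(\tau-d)\big)^+ .
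\]

\begin{lemma}\label{l:decomp}
For every $\tau$, we have $\E|Q(\tau+1)|\le\sum_e\E X_e+\E|V(\tau)|+\E|\hat Q(\tau+1)|$.
\end{lemma}

\begin{proof}
Let $N(\tau)=V(\tau)+X(\tau-d)+\hat P(\tau)\ge0$. Adding the three recursions gives
\begin{align*}
N(\tau+1)-N(\tau)&\ge\big[a(\tau)-a'(\tau-d)\big]+\big[a'(\tau-d)-g(\tau-d)\big]+\big[g(\tau-d)-\sigma(\tau+1)\big]\\
&=a(\tau)-\sigma(\tau+1).
\end{align*}
Since $P(1)=0$ and $P(\tau+1)=(P(\tau)+a(\tau)-\sigma(\tau+1))^+$, induction shows that $P(\tau)\le N(\tau)$. The claim follows from $\E Q(\tau+1)=\E P(\tau)+\lambda$ and $\E\hat Q(\tau+1)=\E\hat P(\tau)+\lambda'$.
\end{proof}

\subsection{The safety stock}

\begin{lemma}\label{l:stock}
Let $m=\lambda_ed$. Then $\E V_e(\tau)\le m$. If $\lambda'_e-\lambda_e\ge\eps\lambda_e/2$, $\eta\in(0,1)$, and $\ell(m)\ge\eta^{-1}\log(80/\eta)$, then $\E V_e(\tau)\le(1+2\eta)S(m)$.
\end{lemma}

\begin{proof}
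We drop the index $e$ and extend the arrivals to all negative times. Let $B(s)=\sum_{t=s-d}^{s-1}a(t)$. Unrolling the recursion gives
\[
V(\tau)=\max_{1\le s\le\tau}\Big[B(\tau)-B(s)-\sum_{t=s}^{\tau-1}\xi(t-d)\Big].
\]
Thus $V(\tau)\le B(\tau)$, which proves the first claim. It also proves the second when $m\le\ell=\ell(m)$.

Suppose that $m>\ell$, and let $\nu=\lambda'-\lambda$. The $\xi(t)$ are i.i.d.\ with mean $\nu$. By Kingman's bound, $\E\max_{s}\sum_{t=s}^{\tau-1}(\nu/2-\xi(t-d))\le1$. Hence
\[
\E V(\tau)\le1+\E A,\qquad A=\sup_{s\le\tau}\big[m-B(s)-\nu(\tau-s)/2\big].
\]

Split the times $s\le\tau$ into groups of $h=\lceil\eta d\rceil$ consecutive values. Within one group, $m-B(s)$ is a sum of terms $\lambda-a(t)$ over three disjoint sets of slots: the $d-h+1$ slots common to all windows of the group, a stretch of at most $h-1$ slots adjacent on the left, and a stretch of at most $h-1$ slots adjacent on the right. As the lengths of the two stretches grow, their sums form two independent martingales. We have $\E\,\e^{\theta(\lambda-a(t))}\le\e^{\lambda\Gamma(\theta)}$. Applying Doob's $L^2$ inequality to the exponential of $\theta/2$ times each martingale, we obtain
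\[
\E\max_{s\text{ in the group}}\e^{\theta(m-B(s))}\le16\,\e^{(d+h-1)\lambda\Gamma(\theta)}\le16\,\e^{(1+\eta)m\Gamma(\theta)} .
\]
In the $k$th group, $k=0,1,\ldots$, we have $\tau-s\ge kh$. Also, $\nu h/2\ge\eta\eps m/4$. Summing a geometric series gives
\[
\E\,\e^{\theta A}\le16\,\e^{(1+\eta)m\Gamma(\theta)}\Big(1+\frac4{\theta\eta\eps m}\Big).
\]
Take the optimal $\theta$ from Lemma \ref{l:S}(a). Then $\theta\ge u\ge\sqrt{\ell/m}$. Since $m>\ell>2$, we get $\theta\eps m\ge\eps\sqrt{1+m}=\e^{-\ell}$. By Jensen's inequality,
\[
\E A\le\frac{(1+\eta)m\Gamma(\theta)+\ell+\log(80/\eta)}{\theta}\le(1+\eta)S(m).
\]
Finally, $S(m)\ge\ell\ge1/\eta$, so $1\le\eta S(m)$.
\end{proof}

\subsection{The upper bound in Theorem \ref{thm:main}}

Take $\lambda'$ as in the theorem, so that $\lambda'_e-\lambda_e\ge\eps\lambda_e/2$. Note that $\eps\to0$. Fix a small $\eta>0$. By \eqref{eq:G}, we can choose the laws $p_e$ so that
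\[
\sum_e\lambda_eJ(X_e)\le(1-2\eta)n\rho r,\qquad\sum_e\E X_e\le(1+C\eta)G(r).
\]
For large $n$, we then have $\bar J\le(1-\eta)\rho r$. Let $b=\lceil c/r\rceil$, where $c=c(\eta)$ satisfies $(\log(1+c)+4)/c\le\eta/2$. Then \eqref{eq:cost} is at most $n\rho r$, so the rate constraint is met. Let $\pi$ have cost at most $(1+\eta)Q^\circ(\lambda')$.

Put $m'_e=\lambda_eb=O(1/(nr))$. Our assumptions imply that $\ell(\lambda_eD+m'_e)\to\infty$, uniformly in $e$. By Lemmas \ref{l:stock} and \ref{l:S}(b),
\[
\E V_e(\tau)\le(1+2\eta)\big(S(\lambda_eD)+S(m'_e)\big).
\]
It remains to show that the terms $S(m'_e)$ are negligible. Let $x=\eps\sqrt{m'_e}$. By Lemma \ref{l:S}(a),
\[
S(m'_e)\le\sqrt{2m'_e\log(1/x)}=\eps^{-1}x\sqrt{2\log(1/x)} .
\]
If $x\ge n^{-2}$, the first expression is $O\big(\sqrt{\log n/(nr)}\big)=o(1/\sqrt r)$. If $x<n^{-2}$, the second is $o(1/(n\eps))$. By \eqref{eq:G} and \eqref{eq:full}, $\sum_eS(m'_e)=o(G(r)+Q^\circ(\lambda'))$. Lemma \ref{l:decomp} now gives $\bar Q\le(1+C\eta+o(1))(F+Q^\circ(\lambda'))$, and $\eta$ was arbitrary. \qed

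\section{Lower Bounds}\label{sec:lower}

We first reduce an arbitrary policy to one random variable per queue. This variable is the queue size minus the service to which the scheduler is already committed.

\subsection{An entropy balance}

\begin{proposition}\label{p:balance}
Consider a policy with rate at most $r$, lag $D$, and $\bar Q<\infty$. Fix $L,\zeta>0$. There exist numbers $q_e,\delta_e\ge0$ and bounded integer-valued random variables $U_e$ such that
\begin{gather}
\sum_eq_e\le\bar Q+\zeta,\qquad\sum_e\delta_e\le n\eps+\zeta,\label{eq:b1}\\
\E U_e+\lambda_eD\le q_e,\qquad\E(U_e+B_e)^-\le D\delta_e,\label{eq:b2}\\
\sum_eI_{\lambda_e}(U_e-Z)\le n\rho r+\frac{n\eps}L+\zeta.\label{eq:b3}
\end{gather}
Here $B_e$ is binomial with parameters $D$ and $\lambda_e$, and $Z$ is geometric on $\Z_+$ with mean $L$. Both are independent of $U_e$. In particular, $U_e\ge0$ if $D=0$.
\end{proposition}

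\begin{proof}
Let $\F_\tau$ be generated by $\Xi$ and $M(1),\ldots,M(\tau-1)$. The schedules up to slot $\tau+D$ are $\F_\tau$-measurable. The arrivals from slot $\tau$ onwards are independent of $\F_\tau$ and $Q(\tau)$. Define
\[
U(\tau)=P(\tau)-\sum_{t=\tau+1}^{\tau+D}\sigma(t).
\]
Let $\bZ$ be a matrix of independent copies of $Z$, independent of everything else, and let
\[
h_\tau=H\big(Q(\tau)-\bZ\mid\F_\tau\big).
\]
We follow this entropy through the three events of a slot.

\emph{Service.} Let $\omega=L/(1+L)$. For integer matrices $z$ and $w\ge0$, we have $\PR(\bZ=z+w)\ge\omega^{|w|}\PR(\bZ=z)$. So the conditional mass function $f$ of $P(\tau)-\bZ$ given $\F_\tau$ satisfies $f(y-w)\ge\omega^{|w|}f(y)$. Subtracting the known matrix $\sigma(\tau)$ does not change the entropy, and entropy is at most cross-entropy. Using \eqref{eq:dyn} and $\log(1/\omega)\le1/L$, we get
\begin{equation}\label{eq:s1}
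h_\tau\le-\E\log f\big(P(\tau)-\bZ-w(\tau)\big)\le H\big(P(\tau)-\bZ\mid\F_\tau\big)+\frac{\E|w(\tau)|}{L}.
\end{equation}

\emph{Arrivals.} The entries of $a(\tau)$ are independent of each other and of $(\F_\tau,P(\tau),\bZ)$, and $P(\tau)-U(\tau)$ is $\F_\tau$-measurable. Therefore
\begin{align}
H\big(Q(\tau+1)-\bZ\mid\F_\tau\big)-H\big(P(\tau)-\bZ\mid\F_\tau\big)
&=I\big(a(\tau);P(\tau)-\bZ+a(\tau)\mid\F_\tau\big)\notag\\
&=H(a(\tau))-H\big(a(\tau)\mid U(\tau)-\bZ+a(\tau),\F_\tau\big)\notag\\
&\ge\sum_eI_{\lambda_e}\big(U_e(\tau)-Z\big).\label{eq:s2}
\end{align}
The last step uses the subadditivity of entropy and the fact that conditioning reduces it.

\emph{Message.} Revealing $M(\tau)$ removes at most its own entropy:
\begin{equation}\label{eq:s3}
h_{\tau+1}\ge H\big(Q(\tau+1)-\bZ\mid\F_\tau\big)-H\big(M(\tau)\mid\F_\tau\big).
\end{equation}

We add \eqref{eq:s1}--\eqref{eq:s3} over $\tau\le T$. Since $h_1=H(\bZ)$ and $h_{T+1}\le H(\bZ)+n^2\log(T+1)$,
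\begin{equation}\label{eq:sum}
\sum_{\tau=1}^T\sum_eI_{\lambda_e}\big(U_e(\tau)-Z\big)\le H\big(M(1),\ldots,M(T)\mid\Xi\big)+\frac1L\sum_{\tau=1}^T\E|w(\tau)|+n^2\log(T+1).
\end{equation}
Let $U_e$ be $U_e(\tau)$ at an independent, uniformly chosen $\tau\in\{1,\ldots,T\}$, and let
\[
q_e=\frac1T\sum_{t=1}^{T+D}\E Q_e(t),\qquad\delta_e=\frac1T\sum_{t=1}^{T+D}\E w_e(t).
\]
There are arbitrarily large $T$ with $\E|Q(T+D+1)|\le\bar Q+1$. For these, summing \eqref{eq:dyn} and using $|\sigma(t)|\le n$ gives $T\sum_e\delta_e\le n\eps(T+D)+\bar Q+1$. For a large enough $T$ of this kind, \eqref{eq:b1} holds, and \eqref{eq:b3} follows from \eqref{eq:sum}, \eqref{eq:rate} and the convexity of $I_{\lambda_e}$.

Finally, by \eqref{eq:dyn},
\[
0\le P_e(\tau+D)=U_e(\tau)+\sum_{t=\tau}^{\tau+D-1}a_e(t)+\sum_{t=\tau+1}^{\tau+D}w_e(t)\le Q_e(\tau+D).
\]
The first sum has the law of $B_e$ and is independent of $U_e(\tau)$. Averaging the right and left inequalities over $\tau$ gives the two parts of \eqref{eq:b2}.
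\end{proof}

\subsection{The lower bound in Theorem \ref{thm:main}}

Consider any sequence of admissible policies with finite cost. Apply Proposition \ref{p:balance} with $L=\eps^{1/2}r^{-3/4}$ and $\zeta=\min\{\eps,r\}$. Then
\[
L\sqrt r=\frac{\eps}{Lr}=(\eps^2/r)^{1/4}\to0 .
\]
Writing $I_e=I_{\lambda_e}(U_e-Z)$, we thus have $\sum_eI_e\le(1+o(1))n\rho r$ and $\sum_e\delta_e\le2n\eps$. Put $m_e=\lambda_eD$ and $S_e=S(m_e)$. Note that $\ell(m_e)\to\infty$, uniformly in $e$.

Fix a small $\eta>0$. Call a queue \emph{good} if $\delta_e\le2\eps/(\eta n)$ and $I_e\le2r/(\eta n)$. By Markov's inequality, at most $2\eta n^2$ queues are not good when $n$ is large. Define $r_e=I_e/\lambda_e+\eta r$ for good queues, and $r_e=r$ for the others. Then $\sum_e\lambda_er_e\le(1+C\eta)n\rho r$ for large $n$. By \eqref{eq:G},
\begin{equation}\label{eq:alloc}
\sum_e\Phi(r_e)\ge(1-C\eta)G(r).
\end{equation}

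We claim that, for large $n$, every good queue satisfies
\begin{equation}\label{eq:good}
q_e\ge(1-3\eta)\big(\Phi(r_e)+S_e\big).
\end{equation}
It suffices to prove this along an arbitrary sequence of good queues, one for each $n$. With $\eta$ fixed, $r_e$ is within constant factors of $r$. Hence $\Phi(r_e)=\Theta(1/\sqrt r)$, which is bounded away from zero.

Let $k=\lfloor m_e-(1-\eta)S_e\rfloor$. On the event $B_e\le k$, we have $(U_e+k)^-\le(U_e+B_e)^-$. By independence, \eqref{eq:b2} and Lemma \ref{l:S}(c),
\[
\E(U_e+k)^-\le\frac{D\delta_e}{\PR(B_e\le k)}\le\frac{2K}{\eta}\cdot\frac{\eps m_e}{\PR(B_e\le k)}=o(1+S_e).
\]
Using \eqref{eq:b2} once more,
\begin{equation}\label{eq:split}
q_e\ge\E(U_e+k)+m_e-k\ge\E(U_e+k)^++(1-\eta)S_e-o(1+S_e).
\end{equation}
If $\Phi(r_e)\le\eta S_e$, this already implies \eqref{eq:good}. Otherwise, $1+S_e=O(1/\sqrt r)$. In that case $Y=U_e+k-Z$ satisfies
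\[
\E Y^-\le\E(U_e+k)^-+L=o(1/\sqrt r),\qquad I_{\lambda_e}(Y)=I_e\le\lambda_er_e .
\]
Lemma \ref{l:phi}(b) gives $\E(U_e+k)^+\ge\E Y^+\ge(1-o(1))\Phi(r_e)$. Together with \eqref{eq:split}, this proves \eqref{eq:good}.

By Lemma \ref{l:S}(a), the numbers $S_e$ are within a factor $C$ of each other. Also, $\Phi(r)\le CG(r)/n^2$. So the queues that are not good contribute at most $C\eta F$ to $\sum_e(\Phi(r_e)+S_e)$. Summing \eqref{eq:good} and using \eqref{eq:alloc}, we obtain $\bar Q+\zeta\ge(1-C\eta)F$. Since $F=\Omega(n^2)$ and $\eta$ was arbitrary, Theorem \ref{thm:main} is proved. \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
(a) Take $r_e$ proportional to $\lambda_e^{-2/3}$. Then $\max_er_e\to0$, and Lemma \ref{l:phi}(c) gives the upper bound. Conversely, take any feasible allocation and replace each $r_e$ by $\min\{r_e,\sqrt r\}$. This adds at most $n^2\Phi(\sqrt r)=o(G(r))$ to its cost, and now $\Phi(r_e)\sim\kappa/\sqrt{r_e}$ uniformly. The lower bound follows from H\"older's inequality,
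\[
\sum_e\lambda_e^{1/3}\le\Big(\sum_e\lambda_er_e\Big)^{1/3}\Big(\sum_er_e^{-1/2}\Big)^{2/3}.
\]

(b) Here $m_e/\ell(m_e)\to\infty$ and $2\ell(m_e)\sim\log(n/(\eps^2D))$. Apply Lemma \ref{l:S}(a).

(c) By (a) and (b), each of the two terms of $F$ agrees with the corresponding term of the formula, up to a factor $1+o(1)$ and an additive $O(n^2\log n)$. The additive error covers the cases in which $R=\Theta(n)$ or $D=O(n\log n)$. By \cite[Corollary 1]{AW26}, for each fixed $\gamma'>0$, a uniform switch whose spare capacity $\eps$ is polynomially small in $n$ admits a policy with expected total queue size $O(n/\eps^{1+\gamma'})$ at all times. That paper lets a packet leave in its arrival slot, which changes the total by at most $n$. Taking $\gamma'=\gamma/2$ gives $Q^\circ(\lambda')=o(F)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:explicit}}

A policy with lag $D$ also has lag zero, so we apply Proposition \ref{p:balance} with $D=0$. Then $U_e\ge0$. Let $Y=U_e-Z$, $\omega=L/(1+L)$, and $x=\PR(Y\ge0)$. We have
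\[
x=1-\E\,\omega^{U_e+1}\le\frac{q_e+1}{L},\qquad\PR(Y=0)=(1-\omega)\,\E\,\omega^{U_e}=\frac{1-x}{L}.
\]
Thus $\PR(Y+1\ge1)=x$, while $\PR(Y+a\ge1)=x'$, where $x'=x-(1-\lambda_e)(1-x)/L$. The relative entropy between Bernoulli laws with means $x\ge x'$ is
\[
\int_{x'}^x\frac{x-t}{t(1-t)}\,dt\ge\frac{(x-x')^2}{2x}.
\]
Put $v_e=\lambda_e(1-\lambda_e)^2$. By \eqref{eq:IJ} and data processing,
\[
I_{\lambda_e}(Y)\ge\frac{v_e}{2L^2}\cdot\frac{(1-x)^2}{x}\ge\frac{v_e}{2L^2}\Big(\frac1x-2\Big)\ge\frac{v_e}{2L(q_e+1)}-\frac{v_e}{L^2}.
\]
Substitute this in \eqref{eq:b3}, multiply by $L$, and use $\sum_ev_e\le n$. With $L=1/\sqrt r$, we get
\[
\sum_e\frac{v_e}{q_e+1}\le2n(\eps+2\sqrt r)+2\zeta L .
\]
By the Cauchy--Schwarz inequality, the left-hand side is at least $(\sum_e\sqrt{v_e})^2/(\bar Q+\zeta+n^2)$. Let $\zeta\to0$. The case $r=0$ follows by monotonicity. \qed

\section{The Extreme Regimes}\label{sec:rest}

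In this section we prove Theorem \ref{thm:ends}.

\paragraph{Scarce or very late feedback.}
Round-robin cycles through $n$ disjoint perfect matchings, so it serves each queue once every $n$ slots. Between two services, a queue receives a binomial number of packets with mean $\rho$ and variance at most $1$. By Kingman's bound, $\bar Q\le n^2(1/(2\eps)+1)$. The lower bounds in part (a) that involve $r$ follow from Theorem \ref{thm:explicit}.

For the bounds that involve $D$, we use a convexity argument from the study of inventory systems with long lead times \cite{XG16}. By \eqref{eq:dyn},
\[
Q_e(\tau+D)\ge\max_{0\le k\le D}\ \sum_{t=\tau+D-k+1}^{\tau+D}\big(a_e(t-1)-\sigma_e(t)\big).
\]
The schedules here are $\F_\tau$-measurable, so they are independent of the arrivals in the sum. Choose $e$ uniformly at random. The independence persists, and $\E\sigma_e(t)\le1/n$. Jensen's inequality, applied conditionally on the arrivals, gives
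\[
\E|Q(\tau+D)|\ge n^2\,\E\max_{0\le k\le D}\big(A(k)-k/n\big),
\]
where $A(k)$ counts the successes in $k$ Bernoulli trials with mean $\rho/n$. At $k=\lfloor tn/\eps^2\rfloor$, the process $\eps(A(k)-k/n)$ converges weakly to $\mathcal W(t)-t$, where $\mathcal W$ is a standard Brownian motion. If $\eps^2D/n\ge c$ for large $n$, Fatou's lemma yields
\[
\liminf\ \eps\,Q^*(r,D)/n^2\ge\E\max_{t\le c}\big(\mathcal W(t)-t\big).
\]
The right-hand side is positive, and it tends to $1/2$ as $c\to\infty$. This proves part (a).

\paragraph{Abundant feedback.}
For the upper bound in part (b), use our policy with $\lambda'=\lambda$, $b=1$, and geometric counters with $J(X_e)=r_0=r-2\log(1+r)-8$. Since $\rho\ge1/2$, the cost \eqref{eq:cost} is at most $n\rho r$. We have $\E X_e=1/(\e^{r_0}-1)$ and, by Lemma \ref{l:stock}, $\E|V(\tau)|\le n$. The bound follows from Lemma \ref{l:decomp}.

For the lower bound, apply Proposition \ref{p:balance} with $D=0$, $L=1/\sqrt r$ and $\zeta\le1/n$. Let $Y=U_e-Z$ for a uniformly chosen $e$, and put $\mu=\rho/n$. By convexity and $\rho\ge1/2$, we have $I_\mu(Y)\le\mu(r+\sqrt r+1)$ for $n\geq 2$. Moreover,
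\[
\PR(Y+1\ge1)\ge\PR(Z=0)=\frac1{1+L},\qquad\PR(Y+a\ge1)\le\frac{\bar Q+\zeta}{n^2}+\mu .
\]
By \eqref{eq:IJ} and data processing,
\[
\log\frac{n^2}{\bar Q+\zeta+n\rho}\le(1+L)\big(r+\sqrt r+1+\log2\big)=(1+o(1))\,r .
\]
Letting $\zeta\to0$ completes the proof. \qed

\section{Discussion}\label{sec:disc}

We have determined the leading-order price of limited and late information in a large switch, for comparable rates and in the range where this price is the main source of queueing. The two prices add, and a policy that treats compression and scheduling as separate problems attains their sum. The matching constraint enters the upper bound only through $Q^\circ$, and it enters the lower bound only through the fact that at most $n$ queues are served per slot. Lemmas \ref{l:gate}--\ref{l:stock} and Proposition \ref{p:balance} therefore apply to any other family of $0$--$1$ schedules with this property.

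The rate in our model is a long-run average. Our policy also relies on shared randomness and on knowledge of the arrival rates, and we make no claim about the running time of its encoder. It would be useful to reach the same constant with a simple deterministic code.

Finally, the leading constant is not identified at the boundaries between regimes. When $r=\Theta(\eps^2)$ or $D=\Theta(n/\eps^2)$, we obtain only the order of magnitude. When $F$ is comparable to the full-information optimum, the two bounds of Theorem \ref{thm:main} separate. We do not settle the full-information conjecture of \cite{STZ11}, but any better bound on $Q^\circ$ immediately widens the range in which Theorem \ref{thm:main} is known to be exact.

\end{document}
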